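# Recovering Mutual Interactions from One Synchronizing Transient

Claude

*Autonomous unpublished manuscript*

## Abstract

The interactions among nonlinear oscillators are often estimated from a single record of their approach to synchrony. Such a record traces one curve in the space of phase differences, so it is unclear how much it says about the phase coupling functions. We show that, for a generic analytic phase model, one transient determines all coupling functions on the whole torus, and that the order of the interactions governs the attainable accuracy. Under noise of size $\epsilon$, pairwise interactions are recovered with error $O(\epsilon^\alpha)$ from any time window. For $k$-body interactions with $k\ge3$, the optimal error is $\exp(-(\log\frac1\epsilon)^{1/(k-1)+o(1)})$. The exponent $1/(k-1)$ does not depend on the number of oscillators. If the sampling interval is fixed and the relaxation rates are real, the exponent is exactly $1/k$. The proofs use the expansion of the coupling functions in Koopman eigenfunctions.

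## 1 Introduction

Weakly interacting oscillators are described by phase models, in which the phase coupling functions encode the interactions (Kuramoto, 1984; Nakao, 2016). These functions are rarely known in advance, and many methods estimate them from time series (Tokuda et al., 2007; Rosenblum & Pikovsky, 2023; Matsuki et al., 2025). Synchronization makes this difficult. Once deterministic oscillators have locked, their phase differences stop moving, and only the preceding transient is informative.

Hashimoto et al. (2022) proposed to estimate the phase model from such a transient with the Koopman operator. They bounded the sensitivity of one gradient step of their method independently of the number $M$ of Fourier components. This leaves open whether the transient determines the coupling functions, and how close to them any estimate can be. The same questions arise for interactions among three or more units, whose detectability is under debate (Delabays et al., 2025; Villegas & Meloni, 2026).

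In this paper, we answer both questions. For $N$ oscillators, about $M^{N-1}$ Koopman eigenfunctions of degree at most $M$ contribute to the transient, even when the coupling is pairwise. We show that for $k$-body interactions only about $M^{k-1}$ of them have to be separated, because the corresponding coefficients control all the others.

Our contributions are the following.

- We prove that one generic transient determines an analytic phase model, and that pairwise models are recovered with Hölder stability.
- We determine the optimal stability exponent for every interaction order and every network size (Table 1).
- We show that the condition number of the problem with $M$ Fourier components is $\exp(M^{k-1+o(1)})$ for $k\geq3$, and at most $e^{CM}$ for $k=2$.

**Table 1.** Uniform error in the coupling functions, with $L=\log(1/\epsilon)$.

| Setting | Attainable | Unavoidable |
|---|---|---|
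| Pairwise | $C\epsilon^\alpha$ | $c\epsilon$ |
| $k$-body, $k\ge3$ | $\exp(-cL^{1/(k-1)})$ | $\exp(-C(L\log L)^{1/(k-1)})$ |
| $k\ge2$, fixed sampling interval, real rates | $\exp(-cL^{1/k})$ | $\exp(-CL^{1/k})$ |

## 2 Preliminaries

### 2.1 Phase models with $k$-body interactions

We consider the phase model

$$\dot\theta_i=f_i(\theta)=\omega+\Gamma_i(\theta_i-\theta_1,\dots,\theta_i-\theta_N),\qquad i=1,\dots,N,$$

with phases lifted to $\mathbb R$. For $2\le k\le N$, let $\mathcal C_k$ be the space of vector fields $g$ such that each $g_i$ is a finite sum of real analytic, $2\pi$-periodic functions of at most $k-1$ of the differences $\theta_l-\theta_i$. Thus $\mathcal C_2$ consists of the pairwise models, and $\mathcal C_N$ of all analytic phase models. The interaction graph is unknown.

We write $|\cdot|$ for the maximum norm of a vector and for the $\ell^1$ norm of an integer multi-index. Let

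$$\|g\|=\sup_{\theta\in\mathbb R^N}|g(\theta)|,\qquad \|g\|_\rho=\sup_{|\operatorname{Im}\theta|<\rho}|g(\theta)|,$$

where the second norm refers to the holomorphic extension. Fix $\rho,R>0$ and put $\mathcal B_k=\{g\in\mathcal C_k:\|g\|_\rho\le R\}$. The true model satisfies $f\in\mathcal C_k$ and $\|f\|_\rho<R$.

We assume that $\Gamma_i(0)=0$ and that synchrony is linearly stable. That is, with $d=N-1$, the matrix $J=Df(0)$ has eigenvalues $0,-\lambda_1,\dots,-\lambda_d$ with $\operatorname{Re}\lambda_j>0$. Stable phase-locked states of nonidentical oscillators take this form after a shift of each phase. We observe one solution $\theta(t)$ whose phase differences tend to $0$.

Positive constants $c,C,\alpha$ may depend on $N,k,f,\theta(0),\rho,R$, and on a fixed window or sampling interval. They do not depend on $\epsilon$, $M$, or the competing model.

### 2.2 Koopman eigenfunctions

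Let $\mathbf 1,v_1,\dots,v_d$ be the eigenvectors of $J$. We assume the following.

**(A1)** There are $c,\tau>0$ with $|m\cdot\lambda|\ge c|m|^{-\tau}$ for all $m\in\mathbb Z^d\setminus\{0\}$. Moreover, $\operatorname{Re}(\lambda_j/\lambda_l)\notin\mathbb Q$ for $j\ne l$.

**(A2)** Every minor of $[\mathbf 1,v_1,\dots,v_d]$ that involves the first column is nonzero.

Poincaré's theorem states that a holomorphic vector field is holomorphically linearizable at an equilibrium whose eigenvalues are nonresonant and have negative real parts (Arnold, 1988, Chapter 5). By (A1), the phase differences near $0$ therefore have holomorphic coordinates $z_1,\dots,z_d$ with $\dot z_j=-\lambda_jz_j$. These are the principal Koopman eigenfunctions (Lan & Mezić, 2013). For $m\in\mathbb N^d$, the Koopman operator $K^t$ satisfies

$$K^tz^m=e^{-\mu_mt}z^m,\qquad \mu_m=m\cdot\lambda .$$

Our last assumption is that every mode is excited.

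**(A3)** No $z_j$ vanishes along the tail of the observed trajectory.

These conditions are generic on any fixed strongly connected network with attractive coupling. All results of the main text are proved in Appendix B.

**Proposition 1.** *Suppose that all proper principal minors of $J$ are nonzero, and replace each $\Gamma_i$ by $s_i\Gamma_i$. Then (A1) and (A2) hold for almost every $s\in(0,\infty)^N$. Whenever synchrony is linearly stable and (A1) holds, (A3) holds for almost every initial state in the basin of synchrony.*

If $J$ is irreducible with nonnegative off-diagonal entries, then the hypothesis on minors holds and synchrony is linearly stable for all positive $s$, by Perron–Frobenius theory. From now on we assume (A1)–(A3).

**Remark 2.** Some genericity is necessary. Identical, globally coupled Kuramoto oscillators conserve cross-ratios of four phases (Marvel et al., 2009), so a nonzero element of $\mathcal C_4$ vanishes along each trajectory. For $k\ge3$, analyticity cannot be weakened to $C^\infty$ smoothness, since a smooth coupling function can be altered away from the observed curve.

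## 3 Estimating phase models from one transient

### 3.1 Estimation of the phase coupling function

Let $t_q$ be a grid of step $\Delta t$ filling a window $I\subset[0,\infty)$. We are given data $y_q$ with $|y_q-\theta(t_q)|\le\epsilon$. Consider the convex regression problem

$$\hat f\in\operatorname*{arg\,min}_{g\in\mathcal B_k}\ \max_q\Big|\frac{y_{q+1}-y_q}{\Delta t}-g(y_q)\Big|. \tag{1}$$

A minimizer exists by Montel's theorem. The problem uses no knowledge of the eigenvalues or eigenfunctions.

**Theorem 3.** *Let $\epsilon$ be sufficiently small, $L=\log(1/\epsilon)$, and $\Delta t=\sqrt\epsilon$.*

*(a) If $k=2$ and $I$ is any fixed compact interval of positive length, then $\|\hat f-f\|\le C\epsilon^\alpha$.*

*(b) If $k\ge3$ and $I=[0,L^{(k-2)/(k-1)}]$, then $\|\hat f-f\|\le\exp(-cL^{1/(k-1)})$.*

*(c) There is $g\in\mathcal B_k$ whose solution starting at $\theta(0)$ stays within $\epsilon$ of $\theta(t)$ for all $t\ge0$, and*

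$$\|g-f\|\ge\begin{cases}c\epsilon,&k=2,\\ \exp(-C(L\log L)^{1/(k-1)}),&k\ge3.\end{cases}$$

*If $k\ge3$ and $f\in\mathcal C_{k-1}$, the same bound holds for the distance from $g$ to $\mathcal C_{k-1}$.*

The two models in (c) can produce identical data. Hence no estimator, sampling rate, or observation time improves the exponent in (b). In particular, in a pairwise network with $N\ge3$, the threshold for detecting three-body interactions is $\exp(-L^{1/2+o(1)})$.

### 3.2 Random noise

**Corollary 4.** *Suppose that we observe $n$ equally spaced samples in $[0,\log n]$ with independent Gaussian errors of fixed variance. There is an estimator whose error, with probability tending to one, is at most $n^{-c}$ for $k=2$ and $\exp(-c(\log n)^{1/(k-1)})$ for $k\ge3$.*

*Conversely, for any $n$ prescribed sampling times, the laws of the data under $f$ and under the model $g$ of Theorem 3(c) with $\epsilon=1/n$ have total variation distance tending to zero.*

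Thus accuracy $\delta$ costs polynomially many samples for pairwise interactions, and $\exp((\log\frac1\delta)^{k-1+o(1)})$ samples for $k$-body interactions.

### 3.3 Fixed sampling interval

If the sampling interval is not refined as the noise decreases, the exponent changes. We prove this for real $\lambda_j$, which includes reciprocal networks, where $J$ is symmetric up to positive gains.

**Theorem 5.** *Let the $\lambda_j$ be real and $k\geq2$, and fix a sufficiently small $\Delta t>0$. The following hold for small $\epsilon$.*

*(a) If $g\in\mathcal B_k$ has a solution within $\epsilon$ of $\theta$ at all times $q\Delta t$, $q\in\mathbb N$, then $\|g-f\|\le\exp(-cL^{1/k})$.*

*(b) There are $g^\pm=f\pm h\in\mathcal B_k$, with $\exp(-CL^{1/k})\le\|h\|\le\exp(-cL^{1/k})$, whose solutions starting at $\theta(0)$ are within $\epsilon$ of each other at all these times.*

## 4 Stability analysis

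The upper bounds in Theorem 3 follow from an inequality that controls a coupling function by its values along the transient.

**Theorem 6.** *Let $h\in\mathcal C_k$ with $\|h\|_\rho\le1$, and put $F(t)=h(\theta(t))$.*

*(a) If $k=2$, then $\|h\|\le C(\sup_I|F|)^\alpha$ for every fixed compact interval $I\subset[0,\infty)$ of positive length.*

*(b) If $k\ge3$, $L$ is sufficiently large, and $|F|\le e^{-L}$ on $[0,L^{(k-2)/(k-1)}]$, then $\|h\|\le\exp(-cL^{1/(k-1)})$.*

Since $F$ is analytic, the case $k=N$ shows that exact data on any interval determine $f$ among all analytic phase models.

The idea of (b) is that a $k$-body function satisfies linear partial differential equations. These bound its Koopman coefficients by those that have bounded degree in all but the $k-1$ slowest eigenfunctions. We then isolate the latter with annihilating filters, as in Prony's method. For (a), we find a complex time at which one pairwise term dominates the others.

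The following result identifies the dependence on $M$. Let $\operatorname{cond}_k(M)$ be the supremum of $\|h\|/\sup_{t\ge0}|h(\theta(t))|$ over nonzero $h\in\mathcal C_k$ such that each $h_i$ has degree at most $M$ in each $\theta_l-\theta_i$.

**Corollary 7.** *For large $M$, $\operatorname{cond}_k(M)\le\exp(CM^{k-1})$. If $k\ge3$, then also $\operatorname{cond}_k(M)\ge\exp(cM^{k-1}/\log M)$.*

### 4.1 Comparison to existing guarantees

Corollary 7 is compatible with the $M$-independent bound of Hashimoto et al. (2022), which concerns one optimization step and not the distance to the true model.

Dönmez & Rink (2026) bound the error for a finite Fourier library, assuming that the observed initial states make the library matrix injective. Boullé et al. (2026) prove a zero–one law for identifying the coefficients of a finite analytic dictionary from one experiment. Araya et al. (2026) demonstrate numerically that coupled Stuart–Landau models can be inferred from one transient.

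The closest general work is Shumaylov et al. (2025). They characterize analytic identifiability from one trajectory, emphasize the role of chaos, and note that a planar spiral also suffices. Their finite-dimensional stability theorem assumes a mixing invariant measure supported on a set of uniqueness. Our results give optimal exponents for infinite-dimensional classes when the phase differences converge to a point.

### 4.2 Comparison to inequalities on exponential curves

In Koopman coordinates, the transient is an exponential curve. Coman & Poletsky (2010) and Kadyrov & Lawrence (2014) bound polynomials of degree $M$ on $\mathbb C^d$ by their values on a compact piece of such a curve with real Diophantine exponents. The sharp constant is $\exp(\Theta(M^d\log M))$, so it is governed by the ambient dimension. Theorem 6 allows complex exponents and replaces $d$ by $k-1$. This reduction is the main difficulty, because even a pairwise function generally depends on all $d$ Koopman coordinates.

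## 5 Conclusion

One generic synchronizing transient determines an analytic phase model, with a stability exponent fixed by the interaction order. Our constants, including the Hölder exponent, depend on the network and may be poor for large $N$. A factor $(\log L)^{1/(k-1)}$ remains between the exponents in Theorem 3(b) and (c). We have also taken the phases as observed, so any error in extracting them must be included in $\epsilon$.

# Appendix

## A Analytic tools

Throughout, $r=k-1$ and $\mathrm i=\sqrt{-1}$.

### A.1 The transient in complex time

By (A3), we can scale the $z_j$ so that $z_j=e^{-\lambda_jt}$ along the trajectory for large $t$. When treating a component $h_i$, we use the coordinates $x=(\theta_l-\theta_i)_{l\ne i}\in\mathbb C^d$ and write $x=H(z)$. The columns of $V=DH(0)$ are nonzero multiples of $(v_j(l)-v_j(i))_{l\ne i}$. By (A2), all minors of $V$ are nonzero.

For small $b_0>0$, the phase differences extend holomorphically to

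$$\Sigma=\bigcup_{s\ge0}\{t\in\mathbb C:|t-s|<b_0(1+s)\},$$

with imaginary parts smaller than $\rho/2$. For large $|t|$ this follows from $z_j=e^{-\lambda_jt}$, and for bounded $t$ from the analyticity of solutions. The domain $\Sigma$ contains a sector around the positive axis.

Let $h\in\mathcal C_k$ with $\|h\|_\rho\le1$. Then $F(t)=h(\theta(t))$ is holomorphic on $\Sigma$, and $|F|\le1$ there. Near $z=0$, and for large $t\in\Sigma$,

$$h=\sum_ma_mz^m,\qquad F(t)=\sum_ma_me^{-\mu_mt},\qquad |a_m|\le R_0^{|m|}, \tag{2}$$

where $R_0\ge1$ does not depend on $h$.

The $\lambda_j$ are distinct. We can therefore choose a unit complex number $\zeta$ in the interior of the sector such that the numbers $\ell_j=\operatorname{Re}(\zeta\lambda_j)$ are positive and distinct. Relabel so that $\ell_1<\dots<\ell_d$. If the $\lambda_j$ are real, take $\zeta=1$.

We use the following form of the two-constants theorem (Ransford, 1995, Chapter 4). Let $U$ be a domain containing a nondegenerate compact segment $I$ and a compact set $Z$. There is $\alpha>0$ such that every holomorphic $G$ with $|G|\le1$ on $U$ satisfies

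$$\sup_Z|G|\le(\sup_I|G|)^\alpha. \tag{3}$$

Applying (3) in one variable at a time gives, for each fixed neighborhood $O$ of synchrony,

$$\|h\|\le(\sup_O|h|)^\alpha\qquad\text{whenever }\|h\|_\rho\le1. \tag{4}$$

### A.2 Perturbation of the transient

**Lemma 8.** *Let $h\in\mathcal C_k$ with $\|h\|_\rho\le\eta$, where $\eta$ is sufficiently small, and put $F(t)=h(\theta(t))$. Let $\vartheta$ solve $\dot\vartheta=(f+h)(\vartheta)$ with $\vartheta(0)=\theta(0)$. Let $w$ be the difference between the phase-difference vectors of $\vartheta$ and $\theta$. Then*

$$|w(t)|\le C\int_0^te^{-c(t-s)}|F(s)|\,ds,\qquad \sup_{t\ge0}|\vartheta(t)-\theta(t)|\le C\int_0^\infty|F(s)|\,ds .$$

*Proof.* We have $\dot w=A(t)w+O(|w|^2+\eta|w|+|F|)$, where $A(t)$ converges to a stable matrix. Its propagator is therefore bounded by $Ce^{-2c(t-s)}$. As long as $|w|\le\sqrt\eta$, Gronwall's inequality gives the first bound. That bound is at most $C\eta<\sqrt\eta$, so it holds for all $t$. Integrating $|\dot\vartheta-\dot\theta|\le C|w|+|F|$ gives the second. ∎

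## B Proofs

### B.1 Proof of Proposition 1

Put $u_l=1/s_l$ and $u^S=\prod_{l\in S}u_l$. Expanding $\det(\lambda\operatorname{diag}(u)+J)$ shows that the numbers $1/\lambda_j$ are the roots of

$$Q(X)=\sum_{\emptyset\ne S\subset\{1,\dots,N\}}\pi_Su^SX^{N-|S|}.$$

Here $\pi_S\ne0$ is the principal minor of $J$ on the complement of $S$. We first show that every polynomial of this form has Galois group $\mathfrak S_d$ over $\mathbb C(u)$.

The polynomial $Q$ is homogeneous in $(u,X)$ and is not divisible by $X$. A nontrivial factorization would therefore split $Q(1)$ into two nonconstant factors. These involve disjoint variables, since $Q(1)$ has degree one in each $u_l$. One factor has zero constant term. If $u_l$ is a variable of the other factor, the monomial $u_l$ is then absent from the product, contradicting $\pi_{\{l\}}\ne0$. Thus $Q$ is irreducible, and its Galois group is transitive.

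The claim is trivial for $N=2$. For $N\ge3$, setting $u_N=0$ gives $X\tilde Q(X)$, where $\tilde Q$ has the same form in $N-1$ variables. This specialization is separable and has the same degree, so its Galois group embeds in that of $Q$ as a permutation group. By induction, the stabilizer of a root contains $\mathfrak S_{d-1}$. Transitivity proves the claim.

Choose $v_1$ with entries in $\mathbb C(u)(\lambda_1)$, and let the other $v_j$ be its conjugates. Any set of rows of the invertible matrix $[\mathbf 1,v_1,\dots,v_d]$ has a nonzero maximal minor involving the first column, since that nonzero column extends to a basis. The Galois group permutes the $v_j$ arbitrarily, so all such minors are nonzero algebraic functions of $u$. Hence (A2) holds almost everywhere.

The coefficients $q_j=\sum_{|S|=j}\pi_Su^S$ have lexicographic leading monomials $u_1\cdots u_j$, so they are algebraically independent. The map $u\mapsto(q_j/q_N)_{j\le d}$ thus has full rank almost everywhere, and preimages of null sets are null. Its values are the coefficients of the monic polynomial with roots $\lambda_j$.

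Near a real polynomial with simple roots, the real roots and the real and imaginary parts of the conjugate pairs form local coordinates. For $m\neq0$, either $\operatorname{Re}(m\cdot\lambda)$ or $\operatorname{Im}(m\cdot\lambda)$ is a nonzero integer linear form in these coordinates. So $|m\cdot\lambda|<|m|^{-d-1}$ holds on a set of local measure $O(|m|^{-d-1})$, and $m\cdot\lambda=0$ on a null set. The Borel–Cantelli lemma gives the first part of (A1) almost everywhere. The second part holds almost everywhere because $\operatorname{Re}(\lambda_j/\lambda_l)$ is analytic and nonconstant.

Finally, the real zero set of each $z_j$ is null, and so are its preimages under the flow at integer times. This proves the statement about (A3). ∎

### B.2 Proof of Theorem 6(a)

Fix a component of $h$, and denote it again by $h$. If $d=1$, then $x(I)$ is a nondegenerate interval and (3) applies directly. Let $d\ge2$.

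Put $w_j=V_{j2}/V_{j1}$ and $\beta=\lambda_2/\lambda_1-1$. The $w_j$ are distinct, and $\operatorname{Re}\beta\notin\mathbb Q$.

**Lemma 9.** *There are $s_*,c_0>0$ with the following property. Let $|\upsilon|=1$, and let $b\in[0,\infty]^d$ have $\min_lb_l=0$. Then there is $j$ with $b_j<\infty$ such that every residue class modulo $2\pi$ contains some $s\in[-s_*,s_*]$ with*

$$\operatorname{Re}(w_j\upsilon e^{-\mathrm i\beta s})-b_j\ \ge\ \operatorname{Re}(w_l\upsilon e^{-\mathrm i\beta s})-b_l+c_0\qquad(l\ne j). \tag{5}$$

*Proof.* Fix $(b,\upsilon)$, and consider only the indices with finite $b_l$. For any real $\varphi$, the arguments of $\xi_n=\upsilon e^{-\mathrm i\beta(\varphi+2\pi n)}$ are dense in the circle, both as $n\to+\infty$ and as $n\to-\infty$.

If $\beta$ is real, choose a unit $\xi$ at which the numbers $\operatorname{Re}(w_l\xi)-b_l$ are distinct. Let $j$ be the maximizer, and take $\xi_n$ close to $\xi$.

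If $\beta$ is not real, choose a unit $\xi$ at which the numbers $\operatorname{Re}(w_l\xi)$ are distinct. Let $j$ be the maximizer, and take $|\xi_n|$ large with $\xi_n/|\xi_n|$ close to $\xi$.

In both cases, $j$ does not depend on $\varphi$, and (5) holds with a positive margin. A margin persists under small changes of $(\varphi,b,\upsilon)$. Compactness, first in $\varphi\in[0,2\pi]$ and then in $(b,\upsilon)$, gives uniform $s_*$ and $c_0$. ∎

**Step 1: coordinates.** Write $h=\sum_jg_j(x_j)$, where $g_j(y)=h(ye_j)-(1-1/d)h(0)$. The function $\chi_j(y)=H_j(y,0,\dots,0)$ is invertible near $0$. Put $G_j=g_j\circ\chi_j$ and $y_j=\chi_j^{-1}\circ H_j$. Then

$$h=\sum_jG_j(y_j(z)),\qquad y_j=z_1+z_2(w_j+O(|z|))+O(|z_3|+\dots+|z_d|). \tag{6}$$

Consider the times $t=\zeta T+\mathrm is/\lambda_1$ with $s\in\mathbb C$ and $|s|\le s_*+1$. For large $T$ they form a compact set $Z\subset\Sigma$. Write

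$$z_*=e^{-\lambda_1\zeta T},\qquad e^{-(\lambda_2-\lambda_1)\zeta T}=\kappa\upsilon,\qquad\kappa>0,\quad|\upsilon|=1.$$

As $T\to\infty$, we have $\kappa\to0$, and (6) gives

$$y_j=z_*e^{-\mathrm is+\eta_j(s)},\qquad\eta_j(s)=\kappa\big(w_j\upsilon e^{-\mathrm i\beta s}+o(1)\big).$$

The $\eta_j$ are holomorphic and independent of $h$, and the error is uniform in $s$.

**Step 2: one term dominates.** Let $\varrho=|z_*|$ and $\mathcal A=\max_j\max_{|y|\le\varrho}|G_j(y)|$. Let $\varrho_j$ be the smallest radius in $[\varrho,2\varrho]$ at which the maximum modulus of $G_j$ equals $\mathcal A$, or $2\varrho$ if there is none. Thus $|G_j|\le\mathcal A$ on $|y|\le\varrho_j$, and $\min_j\varrho_j=\varrho$.

Apply Lemma 9 with $b_l=\kappa^{-1}\log(\varrho_l/\varrho)$. Since some $b_l$ is zero, (5) shows that the selected index satisfies $b_j\le C$. For large $T$ this gives $\varrho_j<2\varrho$. Hence $|G_j(y^*)|=\mathcal A$ at a point

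$$y^*=z_*e^{\kappa b_j-\mathrm is_0},$$

and we may choose $s_0\in[-s_*,s_*]$ to satisfy (5).

By Rouché's theorem, the equation $\mathrm i(s-s_0)=\eta_j(s)-\kappa b_j$ has a solution $s=s_0+O(\kappa)$. At the corresponding time, $y_j=y^*$, while for $l\ne j$,

$$\log(|y_l|/\varrho_l)=\kappa(b_j-b_l)+\operatorname{Re}(\eta_l(s)-\eta_j(s))\le-c_0\kappa/2 .$$

Now fix $T$, independently of $h$, and put $q=e^{-c_0\kappa/2}<1$. The Taylor coefficients of $G_l$ of order less than $n_0$ are fixed linear combinations of the $a_m$ with $|m|<n_0$. Bounding the remaining coefficients by Cauchy's inequality at radius $\varrho_l$, we obtain from (6)

$$\mathcal A\le\sup_Z|F|+C(n_0)\max_{|m|<n_0}|a_m|+\frac{dq^{n_0}}{1-q}\mathcal A .$$

Fix $n_0$ so that the last term is at most $\mathcal A/2$. Then

$$\mathcal A\le2\sup_Z|F|+C\max_{|m|<n_0}|a_m|. \tag{7}$$

**Step 3: the low coefficients.** By (6), $|h|\le d\mathcal A$ on a fixed polydisc in $z$. Hence $|a_m|\le d\mathcal AR_1^{|m|}$ for a fixed $R_1$.

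Let $\Lambda=\{m:\ell\cdot m\le\ell_dn_0\}$, a finite set. The $\mu_m$ are distinct. For $|n|<n_0$, choose a polynomial $P$ with $P(\mu_n)=1$ and $P(\mu_m)=0$ for $m\in\Lambda\setminus\{n\}$. By (2), for large $T'$,

$$|a_n|\le e^{T'\ell\cdot n}|P(-\partial_t)F(\zeta T')|+d\mathcal A\sum_{m\notin\Lambda}R_1^{|m|}|P(\mu_m)|e^{-T'\ell\cdot(m-n)} .$$

The sum tends to zero as $T'\to\infty$. Fix $T'$ so large that this term can be absorbed into the left side of (7). Cauchy's estimates then give $\mathcal A\le C\sup_{Z'}|F|$ for a fixed compact set $Z'\subset\Sigma$. Since $|h|\le d\mathcal A$ near synchrony, (3) and (4) finish the proof. ∎

### B.3 A filtering lemma

This subsection applies to every $r\ge1$. If $r<d$, choose $\sigma\in(\ell_r,\ell_{r+1})$ and set

$$p=(\ell_1,\dots,\ell_r,\sigma,\dots,\sigma),\qquad B=\binom dr,\qquad D=dB\ell_d .$$

Fix an integer $B'\ge B$ with $(\ell_{r+1}-\sigma)B'\ge D+1$. If $r=d$, set $p=\ell$ and $B=B'=D=0$. Put

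$$E=\{0,\dots,M\}^r\times\{0,\dots,B'\}^{d-r},$$

so that $|E|$ is of order $M^r$.

The $k$-body structure enters through the next lemma. Annihilation by products of directional derivatives is classical for ridge functions (Diaconis & Shahshahani, 1984). The use of weights on differential operators follows the idea of Gröbner deformations (Saito et al., 2000).

**Lemma 10.** *There are $C$ and $\gamma\in(0,p_1]$ such that, for every $h\in\mathcal C_k$ and every $m$ with $m_j\ge B$ for some $j>r$,*

$$|a_m|\le(1+|m|)^B\sum_{\substack{n\ne m\\p\cdot(m-n)\ge\gamma|m-n|}}C^{|m-n|}|a_n| .$$

*Proof.* It suffices to treat one component $h_i=\sum_{|S|=r}g_S(x_S)$. Since the minors of $V$ are nonzero, for each $S$ we can subtract from column $j$ of $V$ a combination of the first $r$ columns so that the entries in $S$ vanish. Let $X_S$ be differentiation in this constant direction in $x$. The $X_S$ commute and $X_Sg_S=0$, so $(\prod_SX_S)h_i=0$.

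In the coordinates $z$,

$$X_S=\partial_j+\sum_{l\le r}c_{S,l}\partial_l+\sum_{l\le d}O(z)\partial_l .$$

Give $z^\nu\partial^\beta$ the weight $p\cdot(\beta-\nu)$. Weights add under composition. The term $\partial_j$ has weight $\sigma$, and all other terms of $X_S$ have smaller weight. Hence

$$\prod_SX_S=\partial_j^B+\sum c_{\beta\nu}z^\nu\partial^\beta,$$

where $|\beta|\le B$, $p\cdot(\beta-\nu)<B\sigma$, and $|c_{\beta\nu}|\le C^{1+|\nu|}$.

Take the coefficient of $z^{m-Be_j}$ in the equation. This expresses a positive integer multiple of $a_m$ through the $a_n$ with $m-n=Be_j-\beta+\nu$. Since $|n|\le|m|$, differentiation contributes factors of at most $(1+|m|)^B$.

The number $p\cdot(m-n)$ is positive and at least $p_1|\nu|$, and $|m-n|$ differs from $|\nu|$ by at most $2B$. Only finitely many terms have $\nu=0$, so a uniform $\gamma$ exists. Each $n$ arises from boundedly many pairs $(\beta,\nu)$, and the bound follows. ∎

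If $r=d$, the lemma is vacuous and we take $\gamma=p_1$.

**Lemma 11.** *For each $C_1\geq1$ there are $A\ge1$ and $M_0$ with the following property. Let $M\ge M_0$, $Y\ge M$, and $T\ge AY$. Let $h\in\mathcal C_k$ with $\|h\|_\rho\le1$. Suppose that we are given:*

*(i) positive weights with $W_0=1$ and $W_m\le e^{C_1Y|m-n|}W_n$ for all $m,n\in\mathbb N^d$;*

*(ii) for each $n\in E$, numbers $P_{nm}$ that vanish for $m\in E\setminus\{n\}$, with $|P_{nm}|\le W_m$ for all $m$ and $|P_{nn}|\ge e^{-C_1Y}W_n$;*

*(iii) vectors $u_m=\sum_{n\le m}\Psi_{mn}a_n$, where $n\le m$ is meant entrywise, and the matrices satisfy $\|\Psi_{mn}\|\le C_1^{1+|m-n|}$ and $\|\Psi_{mm}^{-1}\|\le C_1(1+|m|)$.*

*If*

$$\Big|\sum_mP_{nm}u_me^{-\mu_m\zeta T}\Big|\le e^{-p_1TM}\qquad\text{for all }n\in E, \tag{8}$$

*then $\|h\|\le e^{-cM}$.*

*Proof.* Put $\Omega_m=e^{-Tp\cdot m}W_m$. By (2) and (iii), $|u_m|\le C^{1+|m|}$. For large $A$ and $M_0$, condition (i) gives

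$$\sum_{|m|>M}(|a_m|+|u_m|)\Omega_m\le e^{-p_1TM/2},\qquad\Omega_m\ge e^{-2p_dT|m|}, \tag{9}$$

and

$$\Omega_m\le e^{-\gamma T|m-n|/2}\Omega_n\qquad\text{whenever }p\cdot(m-n)\ge\gamma|m-n|. \tag{10}$$

In particular, (10) applies when $n\le m$.

Let $b=\max_m|a_m|\Omega_m$, attained at $n$. We claim that $b\le e^{-p_1TM/4}$. Suppose not. Then $|n|\le M$ by (9). If $n_j\ge B$ for some $j>r$, then Lemma 10 and (10) give

$$b\le b(1+M)^B\sum_{q\in\mathbb Z^d\setminus\{0\}}(Ce^{-\gamma T/2})^{|q|}<b,$$

because $T\ge M$. Therefore $n_j<B$ for all $j>r$. It follows that $n\in E$ and $(\ell-p)\cdot n\le D$.

By (iii) and (10), we have $|u_m|\Omega_m\le Cb$ for all $m$, and

$$|u_n|\Omega_n\ge\frac b{C_1(1+M)}-Ce^{-\gamma T/2}b\ge\frac{cb}M .$$

Since $|e^{-\mu_m\zeta T}|=e^{-T\ell\cdot m}$, the terms in (8) behave as follows.

- The term $m=n$ has size at least $cbM^{-1}e^{-C_1Y-DT}$.
- The other terms with $m\in E$ vanish.
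- If $m\notin E$ and $|m|\le M$, then $m_j>B'$ for some $j>r$, so $(\ell-p)\cdot m\ge D+1$. These terms total at most $Cb(M+1)^de^{-(D+1)T}$. For large $A$ and $M_0$, this is at most half the bound for $m=n$.
- The terms with $|m|>M$ total at most $e^{-p_1TM/2}$.

Consequently, $b\le CMe^{C_1Y+DT-p_1TM/2}$. For large $M$ this contradicts our supposition, and the claim follows.

By (9), $|a_m|\le e^{-p_1TM/8}$ whenever $|m|\le p_1M/(16p_d)$. Using (2) for the other coefficients gives $|h|\le e^{-cM}$ on $|z|\le1/(2R_0)$. Now apply (4). ∎

### B.4 Proof of Theorem 6(b)

Here $r\ge2$. Write $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$ and $W(\xi)=\prod_{m\in E}\langle\xi-\mu_m\rangle$.

**Lemma 12.** *We have $|\nabla\log W|\le CM^{r-1}$ on $\mathbb C$. For every $n\in E$,*

$$\prod_{m\in E\setminus\{n\}}|\mu_n-\mu_m|\ge e^{-CM^{r-1}}W(\mu_n).$$

*Proof.* The gradient at $\xi_0$ is $\sum_{m\in E}G(\xi_0-\mu_m)$, where $G(\xi)=\xi/\langle\xi\rangle^2$. Fix $m_2,\dots,m_d$, and put $\xi=\xi_0-\sum_{j\ge2}m_j\lambda_j$. Since $|G|\le1$ and $|DG(\xi)|\le C\langle\xi\rangle^{-2}$,

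$$\sum_{m_1=0}^MG(\xi-m_1\lambda_1)=\int_0^MG(\xi-s\lambda_1)\,ds+O(1).$$

The component of the integral perpendicular to $\lambda_1$ has size at most $\pi/|\lambda_1|$. The parallel component is $|\lambda_1|^{-1}\log(\langle\xi\rangle/\langle\xi-M\lambda_1\rangle)$, which has size at most

$$C\log\Big(1+\frac{CM}{\langle\xi\rangle}\Big)+C\log\Big(1+\frac{CM}{\langle\xi-M\lambda_1\rangle}\Big).$$

As $m_2$ varies, both $\xi$ and $\xi-M\lambda_1$ run through arithmetic progressions. In each, the $q$th smallest value of $\langle\cdot\rangle$ is at least $cq$. The sum over $m_2$ is therefore at most $CM+C\sum_{q=1}^{M+1}\log(1+CM/q)=O(M)$. The remaining indices have $O(M^{r-2})$ choices, which proves the first bound.

For the second bound, put $\delta_m=|\mu_m-\mu_n|$. We must show that $\sum_{m\in E\setminus\{n\}}\log(1+\delta_m^{-2})\le CM^{r-1}$. The terms with $\delta_m>1$ contribute $O(1)$ on each line in the $m_1$ direction, hence $O(M^{r-1})$ in total.

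For the other terms, fix $m_3,\dots,m_d$. For $u\le1$, let $\mathcal N(u)$ count the pairs $(m_1,m_2)$ with $0<\delta_m\le u$. Taking real parts shows that these pairs lie in a strip of bounded width. By (A1), they are $cu^{-1/\tau}$-separated. Thus $\mathcal N(u)\le C(1+Mu^{1/\tau})$. Also $\mathcal N(u)=0$ for $u<cM^{-\tau}$. Their contribution is at most

$$C\mathcal N(1)+C\int_0^1\mathcal N(u)\frac{du}u=O(M).$$

Summing over $m_3,\dots,m_d$ completes the proof. ∎

Define

$$P_n(\xi)=W(0)^{-1}\prod_{m\in E\setminus\{n\}}(\xi-\mu_m).$$

By Lemma 12, conditions (i)–(iii) of Lemma 11 hold with

$$Y=M^{r-1},\qquad W_m=W(\mu_m)/W(0),\qquad P_{nm}=P_n(\mu_m),\qquad u_m=a_m .$$

Take $T=AM^{r-1}$ and $M=\lfloor(L/A')^{1/r}\rfloor$, where $A'$ is a large constant. Then $2T\le L^{1-1/r}$, so $|F|\le e^{-L}$ on $[T,2T]$. Apply (3) to $t\mapsto F(Tt)$ on the sector contained in $\Sigma$. This gives $|F|\le e^{-\alpha L}$ on the disc $|t-\zeta T|\le cT$, with $c$ and $\alpha$ independent of $T$.

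The sum in (8) equals $P_n(-\partial_t)F(\zeta T)$. Apply the factors of this operator successively, shrinking the radius by $cT/|E|$ each time. By Cauchy's estimate, each factor multiplies the supremum by at most $|E|/(cT)+|\mu_m|\le CM$.

Since $\langle\mu_m\rangle\ge c(1+m_1)$ and $(M+1)!\ge((M+1)/e)^{M+1}$, we have $W(0)\ge(cM)^{|E|}$. Hence

$$|P_n(-\partial_t)F(\zeta T)|\le e^{CM^r-\alpha L}\le e^{-p_1TM}$$

for large $A'$. Lemma 11 gives $\|h\|\le e^{-cM}$, as required. ∎

### B.5 Proofs of Theorem 3 and Corollaries 4 and 7

**Theorem 3(a) and (b).** The residual of $f$ in (1) is $O(\Delta t+\epsilon/\Delta t)=O(\sqrt\epsilon)$, so the same holds for $\hat f$. The elements of $\mathcal B_k$ are uniformly Lipschitz on $\mathbb R^N$. Therefore $|(\hat f-f)(\theta(t))|\le C\sqrt\epsilon\le e^{-L/3}$ throughout $I$. Apply Theorem 6 to $h=(\hat f-f)/(2R)$.

**Theorem 3(c).** For $k=2$, add $c\epsilon\sin(\theta_2-\theta_1)$ to $f_1$ and use Lemma 8.

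For $k\ge3$ we use a counting argument, in the spirit of Mandache (2001). Fix $i$, and let $U_M$ be the real vector space of functions

$$\psi(x)=\operatorname{Re}\sum_{n\in\{1,\dots,M\}^r}c_ne^{\mathrm i(n_1x_1+\dots+n_rx_r)}.$$

It has dimension $2M^r$. If $\|\psi\|=1$, then $|c_n|\le2$, so $|\psi|\le e^{CM}$ on any fixed complex strip.

Cover $[0,M^r]$ by $O(\log M)$ intervals of the form $|t-s|\le b_0(1+s)/2$ with $s\geq0$. Require $F(t)=\psi(x(t))$ to vanish to order $q=\lfloor cM^r/\log M\rfloor$ at each center $s$, and require $\psi(0)=0$. For small $c$, these are fewer than $2M^r$ real linear conditions. They therefore have a solution with $\|\psi\|=1$.

The Schwarz lemma gives $|F|\le e^{CM}2^{-q}$ on $[0,M^r]$. For $t\ge M^r$, the condition $\psi(0)=0$ gives $|F(t)|\le e^{CM-ct}$. Since $r\ge2$, we obtain

$$\sup_{t\ge0}|F(t)|+\int_0^\infty|F(t)|\,dt\le\exp(-cM^r/\log M). \tag{11}$$

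Put $g=f+e^{-C_2M}\psi e_i$, with $C_2$ so large that $\|g-f\|_\rho\to0$ as $M\to\infty$. Then $g\in\mathcal B_k$ for large $M$. By Lemma 8 and (11), the two solutions stay within $\epsilon$ when $M=\lceil C(L\log L)^{1/r}\rceil$. The distance $\|g-f\|=e^{-C_2M}$ has the stated size.

Some $|c_n|$ is at least $M^{-r}$. The corresponding Fourier coefficient vanishes in the $i$th component of every element of $\mathcal C_{k-1}$. If $f\in\mathcal C_{k-1}$, the distance from $g$ to that space is thus at least $\frac12M^{-r}e^{-C_2M}$. ∎

**Corollary 4.** Average the samples over consecutive blocks of length about $n^{-1/3}$. The bias is $O(n^{-1/3})$, and the standard deviation is $O(n^{-1/3}\sqrt{\log n})$. By a Gaussian union bound, the resulting step function is uniformly within $n^{-1/4}$ of $\theta$ with probability tending to one. Apply Theorem 3 with $\epsilon=n^{-1/4}$.

For the converse, the Kullback–Leibler divergence between the two laws is $O(n\cdot n^{-2})$, and Pinsker's inequality applies. ∎

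**Corollary 7.** A trigonometric polynomial of the stated degree with $\|h\|_\rho=1$ has $\|h\|\ge e^{-CM}$. Theorem 6 then forces $\sup_t|h(\theta(t))|\ge\exp(-CM^r)$. The lower bound on $\operatorname{cond}_k(M)$ follows from (11). ∎

### B.6 Proof of Theorem 5

**(a)** Let $\Phi_f$ and $\Phi_g$ be the flows, and put

$$h=\frac{g-f}{2R},\qquad u=\frac{\Phi_g^{\Delta t}-\Phi_f^{\Delta t}}{2R}.$$

Both depend only on the phase differences. The hypothesis gives $|u(\theta(q\Delta t))|\le C\epsilon$ for all $q$. Differentiating $\Phi_g^{\Delta t-s}\circ\Phi_f^s$ in $s$ gives

$$u(z)=\int_0^{\Delta t}\Psi(s,z)\sum_na_ne^{-\mu_ns}z^n\,ds,\qquad\Psi(s,\cdot)=D\Phi_g^{\Delta t-s}\circ\Phi_f^s .$$

For small $\Delta t$, the matrix $\Psi(s,z)=\sum_\nu\Psi_\nu(s)z^\nu$ is holomorphic and within $1/2$ of the identity on a fixed polydisc, uniformly in $g\in\mathcal B_k$. Thus the Taylor coefficients $u_m$ satisfy condition (iii) of Lemma 11, with

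$$\Psi_{mn}=\int_0^{\Delta t}\Psi_{m-n}(s)e^{-\mu_ns}\,ds .$$

Indeed, $\Psi_{mm}$ is the positive number $\int_0^{\Delta t}e^{-\mu_ms}ds\ge c/(1+|m|)$ times a matrix within $1/2$ of the identity.

Put $\xi_m=e^{-\mu_m\Delta t}$, and now define

$$W(\xi)=\prod_{m\in E}(\xi+\xi_m),\qquad P_n(\xi)=\frac{\xi+\xi_n}{W(1)}\prod_{m\in E\setminus\{n\}}(\xi-\xi_m).$$

Take $Y=M^r$, $W_m=W(\xi_m)/W(1)$, and $P_{nm}=P_n(\xi_m)$. Each factor of $W_m/W_n$ is at most $e^{\Delta t|\mu_m-\mu_n|}$, which gives (i). Also $|P_{nm}|\le W_m$, and

$$\frac{|P_{nn}|}{W_n}=\prod_{m\in E\setminus\{n\}}\tanh\frac{\Delta t|\mu_m-\mu_n|}2 .$$

On each line in the $m_1$ direction, at most two factors have $|\mu_m-\mu_n|<\lambda_1$. Each of them is at least $cM^{-\tau}$, and the other factors have product at least $c$. The full product is therefore at least $\exp(-CM^{r-1}\log M)$, which gives (ii).

Choose a multiple $T$ of $\Delta t$ in $[AY,2AY]$. The sum in (8) is a linear combination of the values $u(\theta(T+q\Delta t))$, with the coefficients of $P_n$. The absolute values of these coefficients sum to at most one, so the sum is $O(\epsilon)$. Hence (8) holds for $M=\lfloor cL^{1/(r+1)}\rfloor$, and Lemma 11 proves (a).

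**(b)** The functions in $U_M$ that vanish to order $M$ at $0$ form a subspace of dimension at least $M^r$. Consider its sphere $\|\psi\|=e^{-C_2M}$, with $C_2$ as in Appendix B.5. Put $Q=\lfloor(M^r-1)/N\rfloor$.

Map $\psi$ to the values at $\Delta t,\dots,Q\Delta t$ of the solution of $f+\psi e_i$ starting at $\theta(0)$. This is a continuous map from a sphere of dimension at least $NQ$ to $\mathbb R^{NQ}$. By the Borsuk–Ulam theorem, there is a $\psi$ for which the solutions $\vartheta^\pm$ of $f\pm\psi e_i$ agree at all these times.

Since $\psi(0)=0$, Lemma 8 shows that their phase differences satisfy $|x^\pm(t)|\le Ce^{-ct}$. The Schwarz lemma gives $|\psi(x)|\le e^{CM}|x|^M$, so $|\psi(x^\pm(t))|\le e^{CM-cMt}$.

For $t\ge Q\Delta t$, the difference $x^+-x^-$ starts at zero and solves a linear equation with forcing of this size. Its coefficient matrix is uniformly close to the stable linearization. Variation of constants, followed by integration of $\dot\vartheta^+-\dot\vartheta^-$ as in Lemma 8, gives

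$$\sup_{t\ge Q\Delta t}|\vartheta^+(t)-\vartheta^-(t)|\le e^{-cM^{r+1}}.$$

Taking $M=\lceil CL^{1/(r+1)}\rceil$ and $h=\psi e_i$ proves (b). ∎
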